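# LEARNED, THEN ERASED: AN EXACT LAW FOR OVERFITTING IN GRAPH CONTRASTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In graph contrastive learning (GCL), downstream accuracy often rises and then falls while the training loss keeps decreasing. We prove that this happens, and compute the learning curve, for gradient flow on the GRACE loss from random initialization. The setting is a linear message-passing layer on a large contextual block model with $K$ communities. The class centroids first grow into a regular simplex. They then shrink according to an explicit law, driven by a replicator equation that moves weight toward the inputs least disturbed by augmentation. If the encoder has a root weight and some attributes are left unperturbed, accuracy goes from chance to 100% and back to chance, and the encoder ends up ignoring the graph. The fall is sharp. Under edge dropout alone it occurs at time $\tau\log d/(4p)$, where $\tau$ is the temperature, $d$ the embedding dimension and $p$ the dropout rate. We also give a label-free stopping rule that attains the peak, and we determine exactly which augmentations in this model avoid the decline.

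## 1 INTRODUCTION

GCL trains a graph neural network to recognize a node across two perturbed views of a graph, usually with the InfoNCE loss (Oord et al., 2018; Zhu et al., 2020). Anonymous (2027) found that long training can cost nine such methods much of their accuracy, in some cases more than twenty points. They named the effect *contrastive overfitting* and attributed it to a gradual loss of structural information.

Their theory describes the minimizer over unconstrained embeddings when the dimension is at least the number of nodes minus one. It does not show that a trained encoder moves toward this minimizer, or explain why accuracy rises first. The same gap appears outside graphs. Xue et al. (2023), for example, prove that some features are learned early under a supervised spectral loss, but establish their later disappearance only by experiment. Appendix A discusses related work.

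Two questions therefore remain. *Does contrastive training really erase structure that it has already learned, and if so, when? What is enough to prevent this?* We answer both in the contextual stochastic block model. Our analysis keeps the softmax, the cosine normalization, a fixed temperature and a fixed dropout rate.

The mechanism is as follows. Averaging over neighbors makes the community signal strong and stable under edge dropout, so amplifying it is the fastest way to align two views. Clustering, however, makes the negatives more similar. Training quickly balances these two effects, and the amount of clustering at the balance is set by how much the *remaining* coordinates disagree between views. On a slower time scale the encoder reduces that disagreement by favoring its most stable inputs. The clusters lose their use and disappear.

Our contributions are:

- **The learning curve.** We determine the loss and the class geometry uniformly over all times after a vanishing initial interval (Theorem 1).
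- **Complete forgetting at a sharp time.** Accuracy passes from chance to perfect to chance, and additional labels cannot restore it (Theorem 2). To our knowledge, this is the first proof of both the rise and the fall along an InfoNCE training trajectory.
- **Remedies with guarantees.** We give a stopping rule that reads only the loss, and necessary and sufficient conditions on the augmentation (Theorem 3).

## 2 PRELIMINARIES

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For $K\ge2$, let $b_1,\dots,b_K\in\mathbb R^{K-1}$ be unit vectors forming a regular simplex, with Gram matrix $B$. The temperature is $\tau=1/\beta$.

**Graph model.** We use the contextual block model (Deshpande et al., 2018). The $N$ nodes have independent uniform labels $y_i\in[K]$. Given the labels, edges are independent and
$$\Pr(i\sim j)=\frac{\Delta}{N}\big(1+\lambda(K-1)\,b_{y_i}\cdot b_{y_j}\big),\qquad x_i=\mu E_0b_{y_i}+g_i .$$
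Here $\lambda\in[-1/(K-1),1]\setminus\{0\}$, so heterophily is allowed, and the $g_i\sim\mathcal N(0,I_D)$ are independent of everything else. The attributes are split into finitely many groups of fixed positive proportions. The matrix $E_0$ has orthonormal columns supported on group 1.

**Views and encoder.** A view keeps each edge with probability $q\in(0,1)$. It replaces each attribute value $x$ in group $g$ by $\sqrt{f_g}\,x+\sqrt{1-f_g}\,\mathcal N(0,1)$, where $f_g\in(0,1]$. All these choices are independent. Edge dropout alone is the case $f_g\equiv1$. On a view, or on the original graph, the encoder computes
$$h_i=U^\top x_i+V^\top\frac{\sum_{j\in\mathcal N_i}x_j}{\sqrt{|\mathcal N_i|}}=:W^\top\phi_i,\qquad z_i=\frac{h_i}{\sqrt{|h_i|^2+\varepsilon^2\|W\|_F^2}}, \tag{1}$$
where $W$ stacks $U,V\in\mathbb R^{D\times d}$ and an empty neighborhood contributes zero. This is a layer with a root weight $U$ (Hamilton et al., 2017). We also allow the *root-free* encoder $W=V$. The constant $\varepsilon>0$ guards against division by zero while keeping the scale invariance of the cosine.

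**Graph contrastive learning.** For two independent views, the GRACE loss $\mathcal L_{\rm con}$ averages
$$-\beta\,z\cdot z^++\log\sum_{z'}e^{\beta z\cdot z'}$$
over the $2N$ anchors $z$. Here $z^+$ is the other view of the same node, and $z'$ runs over the other $2N-1$ embeddings. Put $L_N=\mathbb E_{\rm views}\mathcal L_{\rm con}-\log 2N$. Training is the flow $\dot W_N=-\nabla L_N(W_N)$, with $W(0)$ uniform on the sphere $\|W\|_F=1$. Scale invariance keeps the flow on this sphere.

**Observables.** Let $\Gamma_N$ be the $K\times K$ Gram matrix of the class centroids of the embeddings in a random view. Let $\mathrm{Acc}_N$ be the best accuracy of a linear probe $z\mapsto\arg\max_k w_k\cdot z$ on the original graph, with ties broken by index. The probe may use all $N$ labels.

**Definition 1 (Augmentation Spectrum).** Split the rows of $W$ into blocks $W_j$, one for each branch and attribute group. Block $j$ contains a fraction $\nu_j$ of the rows. Its *view correlation* is $r_j=f_g$ in the root branch and $r_j=qf_g$ in the neighbor branch. Block 1 is group 1 of the neighbor branch. Put
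$$\rho_0=\sum_j\nu_jr_j,\qquad r_{\max}=\max_jr_j,\qquad \kappa=|\lambda|\,\mu\sqrt{r_1\Delta}.$$
Thus $\kappa$ is the strength of the community signal after aggregation in a view.

## 3 THEORETICAL ANALYSIS

We first pass to a large graph, then solve the dynamics, and finally derive the consequences for accuracy. Appendix B contains the proofs.

### 3.1 The Large-Graph Limit

Let $E$ be $\operatorname{sign}(\lambda)E_0$ placed in the neighbor branch. For a uniform label $y$, define
$$\phi^k=\kappa Eb_y+g^k\quad(k=1,2),\qquad \phi^0=r_1^{-1/2}\kappa Eb_y+g^0 .$$
Each $g^k$ is standard Gaussian and independent of $y$. The coordinate pairs of $(g^1,g^2)$ are independent bivariate Gaussians, with correlation $r_j$ in block $j$. Let $z^k$ be the embedding (1) of $\phi^k$, let $z'$ be an independent copy of $z^1$, and put
$$F(W)=-\beta\,\mathbb E\,z^1\cdot z^2+\mathbb E\log\mathbb E_{z'}e^{\beta z^1\cdot z'}. \tag{2}$$
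Let $\Gamma(W)$ be the Gram matrix of the centroids $p_k=\mathbb E[z^1\mid y=k]$. Let $\mathrm{Acc}(W)$ be the best linear-probe accuracy on $z^0$. Finally, let $W(t)$ solve $\dot W=-\nabla F(W)$, and write $F(t),\Gamma(t),\mathrm{Acc}(t)$ for the values along this flow.

**Proposition 1 (Large-Graph Limit).** *Fix $D,\kappa,\varepsilon$ and $d\le D-K$. Let $N,\Delta\to\infty$ with $\Delta/N\to0$. Then $L_N\to F$ and $\nabla L_N\to\nabla F$ uniformly on the sphere, in probability. For almost every $W(0)$ and every $t$, the values of $L_N,\Gamma_N,\mathrm{Acc}_N$ at $W_N(t)$ converge in probability to $F(t),\Gamma(t),\mathrm{Acc}(t)$.*

The degree may diverge arbitrarily slowly. Since $\mu\to0$, a node's own attributes are asymptotically useless, so all accuracy above chance comes from the graph.

From now on $K,\tau,q,\lambda$, the $f_g$ and the group proportions are fixed. Unless stated otherwise, limits are in probability over $W(0)$, as $D\to\infty$ with
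$$\log D\ll\kappa^2,\qquad \log\kappa\ll\log d,\qquad \kappa^2d\ll D,\qquad 0<\varepsilon\le d^{-1/2}. \tag{3}$$
One example is $d=\lfloor\sqrt D\rfloor$ and $\kappa=\log D$.

### 3.2 Residual Augmentation Noise Determines the Learned Structure

For $\rho\in(0,1]$ define
$$a(\rho)=\tau\,\frac{K-1}{K}\,\log\Big(1+\frac{K(1-\rho)}{\rho}\Big). \tag{4}$$
Let $\mathcal I(\rho)$ be the Kullback–Leibler divergence of $(1-\rho+\rho/K,\rho/K,\dots,\rho/K)$ from the uniform distribution, and put $\ell(\rho)=-\beta\rho-\mathcal I(\rho)$. **We assume throughout that $a(\rho_0)<1$.** This is an upper bound on the temperature.

Define $\bar\rho(t)$ by
$$\bar\rho=\frac{\sum_j\nu_jr_je^{\theta r_j}}{\sum_j\nu_je^{\theta r_j}},\qquad \dot\theta=\frac4\tau\big(1-a(\bar\rho)\big),\qquad\theta(0)=0. \tag{5}$$

**Theorem 1 (Exact Learning Curve).** *At initialization, $\Gamma(0)\to0$ and $F(0)\to-\beta\rho_0$. There is a constant $C_0$ such that, with $t_\uparrow=C_0\kappa^{-2}\log D\to0$,*
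$$\sup_{t\ge t_\uparrow}\Big(\big\|\Gamma(t)-a(\bar\rho(t))B\big\|+\big|F(t)-\ell(\bar\rho(t))\big|\Big)\to0 .$$

In a vanishing time the loss drops by $\mathcal I(\rho_0)$, and the centroids form a simplex of squared radius $a(\rho_0)$. Afterwards block $j$ carries a share of $\|W\|_F^2$ proportional to $\nu_je^{\theta r_j}$, and
$$\frac{d\bar\rho}{dt}=\frac4\tau\big(1-a(\bar\rho)\big)\operatorname{Var}(r),$$
where the variance is taken under these shares. Since $a$ is decreasing, the simplex shrinks whenever the view correlations are unequal. These two stages parallel the high-return and low-return regimes observed by Anonymous (2027).

### 3.3 Forgetting Is Complete and Occurs at a Sharp Time

A small simplex could still be easy to classify, so Theorem 1 alone does not show that accuracy falls. For that we must follow the signal down to the noise level $1/d$ of a single embedding coordinate.

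**Theorem 2 (Chance, Perfect, Chance).** *Suppose $r_{\max}=1$, that is, the encoder has a root weight and some attribute group is unperturbed. Let*
$$t_\downarrow=\frac{\tau\log d}{4(1-qf_1)} .$$

*(i) For every $\eta\in(0,1)$,*
$$\mathrm{Acc}(0)\to\frac1K,\qquad \inf_{t_\uparrow\le t\le(1-\eta)t_\downarrow}\mathrm{Acc}(t)\to1,\qquad \sup_{t\ge(1+\eta)t_\downarrow}\mathrm{Acc}(t)\to\frac1K .$$
*The first and third limits also hold for the best measurable classifier of $z^0$.*

*(ii) There is a constant $\chi>0$ such that the following holds with probability tending to one over $W(0)$. For some $t_2=O(\log\kappa)$ and every $\eta>0$, the finite-graph flow satisfies*
$$\lim_{N\to\infty}\Pr\Big(\|V_N(t)\|_F^2\le e^{-\chi(t-t_2)}+\eta\ \text{ for all }t\ge t_2\Big)=1 .$$

Part (ii) says that training switches off message passing and never switches it back on. No weight decay is involved. The failure is not due to a lack of capacity, since the same encoder classifies perfectly earlier in the same run. It is not a finite-sample effect either, since it persists as $N\to\infty$.

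As an example, take $K=4$, $\tau=q=1/2$, a root weight and edge dropout alone. The squared radius of the centroids peaks at $\frac38\log\frac73\approx0.32$, and accuracy collapses at time $\frac14\log d$.

## 4 PROVABLE MITIGATION

One can exploit the gap between the two time scales, or remove the cause of the slow drift.

**Theorem 3 (Stopping and Augmentation Design).**

*(i) Fix $\vartheta\in(0,\mathcal I(\rho_0))$, and let $t_\vartheta$ be the first time at which the loss has fallen by $\vartheta$. Then $\Gamma(2t_\vartheta)\to a(\rho_0)B$ and $\mathrm{Acc}(2t_\vartheta)\to1$.*

*(ii) We have $\inf_{t\ge t_\uparrow}\mathrm{Acc}(t)\to1$ if and only if $r_{\max}<1$.*

*(iii) The curve $a(\bar\rho(t))$ is constant if all $r_j$ are equal. Otherwise it decreases strictly from $a(\rho_0)$ to $a(r_{\max})$.*

The rule in (i) waits for a fixed drop in the loss and then trains for the same time again. It reaches the maximum of the limiting curve without labels or knowledge of $\kappa$.

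Parts (ii) and (iii) show that the structure retained in the long run depends only on the *least* perturbed input. With a root weight, $r_{\max}=\max_gf_g$. Stronger edge dropout therefore raises the peak but has no effect on the end of the curve. Part (iii) also shows that a topology-agnostic objective does not by itself cause overfitting, since the same objective causes none when the spectrum is flat.

## 5 CONCLUSION

In the contextual block model, GRACE provably learns the communities. If it has an input that augmentation does not disturb, it then provably erases them. The peak, the decline and the time of collapse are all explicit.

The results concern one linear layer, symmetric classes, Gaussian attribute noise and gradient flow on the expected loss, with $N\to\infty$ before $D\to\infty$. They do not cover nonlinear encoders on benchmark graphs, or the PARE update of Anonymous (2027). Whether a nonlinear root-free encoder builds its own undisturbed input, and then follows a similar law, remains open.

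# APPENDIX

## A RELATED WORK

### A.1 Contrastive Optima and Feature Suppression

The form of (2) is due to Wang & Isola (2020). Robinson et al. (2021) show that InfoNCE minimizers can suppress features, and Liu et al. (2024) show that perfect alignment can hurt GCL.

The closest work is Xue et al. (2023). For the spectral loss, they prove that the minimum-norm minimizer suppresses a class feature when augmentation preserves irrelevant features better. The idea that a more invariant nuisance displaces the signal is thus already present there. We establish it along the actual trajectory of the softmax loss, together with the preceding rise and the time of the fall.

### A.2 Training Dynamics

Wen & Li (2021) prove feature learning in a sparse coding model. Ren & Li (2023) identify an alignment stage followed by a balancing stage in multimodal learning. Simon et al. (2023) solve a linearized Barlow Twins model, and Meng & Wang (2024) derive order-parameter equations for a model with one output. Calder & Lee (2025) prove that clusters separate once a spectral condition is met. These works do not give a return to chance after successful learning.

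Several of our tools are borrowed. The $\sqrt\Delta$ gain from aggregation appears in Baranwal et al. (2021). Reduction to summary statistics (Ben Arous et al., 2022), fast–slow arguments and the replicator equation (Hofbauer & Sigmund, 1998) are standard. Lemma 2 adapts the row-wise convexity argument of Anonymous (2027).

## B THEORETICAL ANALYSIS

Outside B.2, constants $c,C>0$ depend only on the fixed parameters and may change from line to line. For $\|W\|_F=1$ put
$$\Theta=\kappa E^\top W,\quad S=\Theta\Theta^\top,\quad P_j=W_j^\top W_j,\quad u_j=\operatorname{tr}P_j,\quad \rho=\sum_jr_ju_j,$$
$$\Sigma=W^\top W,\quad\delta=\|W\|,\quad W_\perp=(I-EE^\top)W,\quad\delta_\perp=\|W_\perp\| .$$
In a view, $h=\Theta^\top b_y+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$. Also
$$\Sigma=W_\perp^\top W_\perp+\kappa^{-2}\Theta^\top\Theta,\qquad \varepsilon^2\le 1/d\le\delta^2\le\delta_\perp^2+\kappa^{-2}\|S\|. \tag{6}$$
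Fix $\rho_-\in(0,\rho_0)$ with $a(\rho_-)<1$. On $[\rho_-,1]$ the function $s(\rho)=a(\rho)/(1-a(\rho))$ is smooth, decreasing and comparable to $1-\rho$. Put $R=1+2s(\rho_-)$.

### B.1 The Reduced Loss

For $S\succeq0$ and $u\ge0$ with total $\bar u=\sum_ju_j>0$, define
$$G_{kl}=\frac{b_k^\top Sb_l}{\sqrt{(b_k^\top Sb_k+\bar u)(b_l^\top Sb_l+\bar u)}},\qquad \Psi_\rho(G)=\frac1K\sum_k\Big[\log\frac1K\sum_le^{\beta G_{kl}}-\beta(1-\rho)G_{kk}\Big].$$
Let $\Phi(S,u)=-\beta\rho+\Psi_\rho(G)$, where $\rho=\sum_jr_ju_j/\bar u$. We write $\nabla\Phi$ for the gradient in $S$ and $\partial_j$ for $\partial/\partial u_j$. The function $\Phi$ is homogeneous of degree zero. When $\bar u=1$ we also write it as $\Phi(S,\rho)$, and then
$$\partial_j\Phi=-\langle S,\nabla\Phi\rangle-\beta\big(1-\operatorname{tr}G/K\big)(r_j-\rho). \tag{7}$$

Let $F^\circ$ be (2) with the normalizer $\sqrt{|h|^2+\varepsilon^2}$, so that $F(W)=F^\circ(W/\|W\|_F)$. It depends on $W$ only through $\Theta$ and the $P_j$. Let $Q$ be its gradient in $\Theta$ with the $P_j$ held fixed.

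**Lemma 1 (Reduction).** *There are symmetric $d\times d$ matrices $M_j$, continuous in $W$, such that $\nabla F^\circ=(2W_jM_j)_j+\kappa EQ$. If $\|S\|\le R$ and $\delta\le1/10$, then:*

*(a) $F=\Phi+O(\delta^2)$ and $\Gamma=G+O(\delta^2)$.*

*(b) $|w^\top M_jw-\partial_j\Phi|\le C(\delta^2+|\Theta w|^2)$ for every unit vector $w$.*

*(c) $Q\Theta^\top=2\nabla\Phi\,S+O(\delta^2\|S\|)$.*

The error in (c) is proportional to $\|S\|$. This is what lets us follow a very small signal.

*Proof.* **Step 1: removing the nested expectation.** Let $z_0,z_1,\dots$ be independent copies of $z^1$. Expanding the logarithm gives
$$\mathbb E\log\mathbb E_{z'}e^{\beta z_0\cdot z'}=\beta-\sum_{m\ge1}\frac1m\,\mathbb E\prod_{i=1}^m\big(1-e^{\beta(z_0\cdot z_i-1)}\big). \tag{8}$$
Condition on the labels. Each term of (8), the alignment term, and each entry of $\Gamma$ then has the form
$$\mathcal T=\mathbb E\,\psi(\mathcal G),\qquad \mathcal G=HH^\top+\varepsilon^2I,\qquad H=Y\Theta+\Xi,\qquad \Xi=\sum_j\mathsf g_jW_j .$$
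The rows of $Y$ are simplex vectors. The $\mathsf g_j$ are independent, with independent $\mathcal N(0,R_j)$ columns. Here $R_j=I$, except in the alignment term, where $R_j$ is the $2\times2$ correlation matrix with off-diagonal entry $r_j$. The function $\psi$ depends smoothly on the cosines $\mathcal G_{ab}/\sqrt{\mathcal G_{aa}\mathcal G_{bb}}$.

Each factor in (8) lies in $[0,1-e^{-2\beta}]$. On positive semidefinite matrices, the derivatives of order at most four of the $m$-th function $\psi$ are therefore bounded by
$$Cm^C(1-e^{-2\beta})^m\max\big(1,\max_a\mathcal G_{aa}^{-4}\big).$$
Since $\mathcal G_{aa}\ge\varepsilon^2$, we may differentiate termwise and under the expectation. The estimates below lose only powers of $m$, so they can be summed over $m$.

Put $\bar{\mathcal T}(S,u)=\psi(YSY^\top+\sum_ju_jR_j)$. Replacing each $\mathcal T$ by $\bar{\mathcal T}$, averaging over labels and resumming (8) turns $F^\circ$ into $\Phi$ and $\Gamma$ into $G$. It thus suffices to compare $\mathcal T$ with $\bar{\mathcal T}$.

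**Step 2: concentration.** We have $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|=\delta^2$. By the Gaussian Poincaré inequality, each entry of $\mathcal G$ has variance $O(\delta^2)$. The entries are Gaussian polynomials of degree two, so their centered $L^p$ norms are $O(\delta)$ for each fixed $p$. The same holds for the entries of $\Theta H^\top/\|\Theta\|$, whose means are bounded.

For a row $h$ of $H$, concavity of the logarithm gives
$$\mathbb Ee^{-t|h|^2}\le\det(I+2t\Sigma)^{-1/2}\le(1+t/50)^{-50}.$$
Integrating against $t^{15}$ yields $\mathbb E|h|^{-32}\le C$.

Now expand to second order about the mean. The linear term has expectation zero. On the segment from $\mathcal G$ to $\mathbb E\mathcal G$, the matrices are positive semidefinite and the $a$-th diagonal entry is at least $\min(1,|h_a|^2)$. Hölder's inequality therefore bounds the expected remainder by $O(\delta^2)$. Dropping $\varepsilon^2I$ from the mean costs another $O(\delta^2)$. This proves (a).

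The same argument applies to $D\psi(\mathcal G)$, and to $D^2\psi(\mathcal G)$ multiplied by two entries of $\Theta H^\top/\|\Theta\|$. It also applies when $H$ is replaced by $H_\alpha=\alpha Y\Theta+\Xi$ with $\alpha\in[0,1]$.

**Step 3: the derivative in $W_j$.** Write $X^{\rm s}=X+X^\top$. With $\Theta$ fixed, Gaussian integration by parts gives $\nabla_{W_j}\mathcal T=2W_jM_j$, where
$$(M_j)_{ii'}=\frac12\sum_{a,b}(R_j)_{ab}\,\mathbb E\,\frac{\partial^2\psi(\mathcal G)}{\partial H_{ai}\,\partial H_{bi'}}.$$
This identity needs no bound on $S$ or $\delta$. For a unit vector $w$ and an independent $e\sim\mathcal N(0,R_j)$, it reads
$$w^\top M_jw=\mathbb E\,D\psi[R_j]+\tfrac12\,\mathbb E\,D^2\psi\big[(e(Hw)^\top)^{\rm s},(e(Hw)^\top)^{\rm s}\big].$$
The first term is $\partial_j\bar{\mathcal T}+O(\delta^2)$ by Step 2. The entries of $Hw$ have $L^p$ norm $O(|\Theta w|+\delta)$, which bounds the second term. This proves (b).

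**Step 4: the derivative in $\Theta$.** Assume $\Theta\ne0$, and fix a $(K-1)\times(K-1)$ matrix $A$ with $\|A\|\le1$. Define
$$J(\alpha)=\mathbb E\,D\psi\big[(YA\Theta H_\alpha^\top)^{\rm s}\big],$$
with derivatives of $\psi$ evaluated at $H_\alpha H_\alpha^\top+\varepsilon^2I$. Then $J(1)=\langle\nabla_\Theta\mathcal T,A\Theta\rangle$. The symmetry $\Xi\mapsto-\Xi$ gives $J(0)=0$. Moreover,
$$J'(\alpha)=\mathbb E\,D\psi\big[(YASY^\top)^{\rm s}\big]+\mathbb E\,D^2\psi\big[(YA\Theta H_\alpha^\top)^{\rm s},(Y\Theta H_\alpha^\top)^{\rm s}\big].$$
Factor out $\|\Theta\|^2=\|S\|$ and apply Step 2. Up to $O(\delta^2\|S\|)$, the right side is the $\alpha$-derivative of
$$\alpha\,D\psi\Big(\alpha^2YSY^\top+\sum_ju_jR_j\Big)\big[(YASY^\top)^{\rm s}\big].$$
Integrating gives $J(1)=2\langle\nabla\bar{\mathcal T}\,S,A\rangle+O(\delta^2\|S\|)$. This proves (c). ∎

**Lemma 2 (Quadratic Growth).** *Let $\rho\in[\rho_-,1]$, and let $G$ be the Gram matrix of $K$ vectors in the unit ball. Then $\Psi_\rho(a(\rho)B)=-\mathcal I(\rho)$ and*
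$$\Psi_\rho(G)\ge-\mathcal I(\rho)+c\,\|G-a(\rho)B\|^2 .$$

*Proof.* Let $G^*=a(\rho)B$ and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. By (4), the softmax of row $k$ of $\beta G^*$ has entries $\pi_l=\rho/K+(1-\rho)\mathbb 1_{l=k}$. Since $G^*\mathbf 1=0$,
$$\log\frac1K\sum_le^{\beta G^*_{kl}}=\beta\sum_l\pi_lG^*_{kl}-\mathcal I(\rho)=\beta(1-\rho)a(\rho)-\mathcal I(\rho).$$
This gives the value at $G^*$.

On $[-1,1]^K$, the Hessian of $x\mapsto\log\sum_le^{\beta x_l}$ is at least $c\Pi$. Expanding each row about $G^*$ gives
$$\Psi_\rho(G)-\Psi_\rho(G^*)\ge\frac{\beta\rho}{K^2}\mathbf 1^\top G\mathbf 1+c\|(G-G^*)\Pi\|_F^2 .$$
Finally, $\|(G-G^*)(I-\Pi)\|_F^2=|G\mathbf 1|^2/K\le\mathbf 1^\top G\mathbf 1$, because $0\preceq G\preceq KI$. ∎

When $\bar u=1$, the map $S\mapsto G$ is bi-Lipschitz on $\{S\succeq0:\|S\|\le R\}$, because $b_k^\top Sb_l=G_{kl}/\sqrt{(1-G_{kk})(1-G_{ll})}$. It sends $s(\rho)I$ to $a(\rho)B$. Lemma 2 therefore gives
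$$\nabla\Phi(s(\rho)I,\rho)=0,\qquad D_S^2\Phi(s(\rho)I,\rho)[X,X]\ge c\|X\|_F^2 \tag{9}$$
for symmetric $X$ and $\rho\in[\rho_-,1)$. By continuity, (9) also holds at $\rho=1$. Expanding about $(S,\rho)=(0,1)$ shows that, for small $\|S\|$,
$$\|\nabla\Phi\|\le C(\|S\|+1-\rho),\qquad\langle S,\nabla\Phi\rangle\ge-C(1-\rho)\|S\|. \tag{10}$$
We also have $\Phi+\beta=\Psi_1(G)+\beta(1-\rho)(1-\operatorname{tr}G/K)$. Hence, for $\|S\|\le R$,
$$c(\|S\|^2+1-\rho)\le\Phi+\beta\le C(\|S\|+1-\rho). \tag{11}$$

**Lemma 3 (Global Bounds).** *Let $\mathrm{sc}(z)=(z\cdot p_l)_{l\le K}$, and let $\Gamma_y$ be row $y$ of $\Gamma$. For every $W$ on the sphere,*
$$F\ge\ell(r_{\max})+c\|\Gamma-a(r_{\max})B\|^2+c\,\mathbb E\big|\Pi(\mathrm{sc}(z^1)-\Gamma_y)\big|^2. \tag{12}$$
*If $\|S\|\le1$, then also $F+\beta\ge c\delta^4$.*

*Proof.* Given $y=k$, expand the embedding in Hermite polynomials of its Gaussian input. Each nonconstant term has correlation at most $r_{\max}$ between the views; this is Gebelein's inequality. Hence
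$$\mathbb E[z^1\cdot z^2\mid y=k]\le r_{\max}+(1-r_{\max})\Gamma_{kk}.$$
By Jensen's inequality within each class, the second term of (2) is at least $\mathbb E\log\frac1K\sum_le^{\beta z^1\cdot p_l}$. Expand this about $\mathbb E[\mathrm{sc}(z^1)\mid y]=\Gamma_y$, using the Hessian bound from Lemma 2. We obtain
$$F\ge-\beta r_{\max}+\Psi_{r_{\max}}(\Gamma)+c\,\mathbb E|\Pi(\mathrm{sc}(z^1)-\Gamma_y)|^2 .$$
Lemma 2 now gives (12).

For the second claim, any random variable with $|X|\le1$ satisfies $\log\mathbb Ee^{\beta X}\ge\beta\mathbb EX+c_1\operatorname{Var}X$, where $c_1=\beta^2e^{-2\beta}/2\le\beta$. Apply this to $X=z\cdot z'$ with $z=z^1$ fixed. Since $z^1\cdot z^2\le1$,
$$F+\beta\ge(\beta-c_1)|\mathbb Ez|^2+c_1\mathbb E(z\cdot z')^2\ge c_1\|\mathbb Ezz^\top\|^2 .$$
Let $w$ be a top unit eigenvector of $\Sigma$. By Cauchy–Schwarz,
$$\tfrac2\pi\delta^2\le(\mathbb E|w\cdot h|)^2\le\mathbb E(w\cdot z)^2\;\mathbb E(|h|^2+\varepsilon^2)\le3\|\mathbb Ezz^\top\|.\qquad∎$$

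**Lemma 4 (Accuracy).** *If $\Sigma\succ0$, every classifier of $z^0$ has accuracy at most $1/K+C\sqrt{\|S\|/\lambda_{\min}(\Sigma)}$. If $S\succ0$, then*
$$1-\mathrm{Acc}\le C\big(\delta_\perp^2/\lambda_{\min}(S)+\kappa^{-2}\big).$$

*Proof.* Given $y=k$, the vector $h^0=W^\top\phi^0$ has law $\mathcal N(r_1^{-1/2}\Theta^\top b_k,\Sigma)$. By Pinsker's inequality, its total variation distance from $\mathcal N(0,\Sigma)$ is at most $C\sqrt{\|S\|/\lambda_{\min}(\Sigma)}$. This proves the first claim.

For the second, take $w_k=\Theta^\top S^{-1}b_k$. Then $w_k\cdot h^0=b_k\cdot(r_1^{-1/2}b_y+S^{-1}\Theta\xi)$. By (6), the covariance of $S^{-1}\Theta\xi$ is at most $\delta_\perp^2S^{-1}+\kappa^{-2}I$. Apply Chebyshev's inequality. ∎

**Equations of motion.** On the sphere, $\nabla F=\nabla F^\circ-\omega W$ with $\omega=\langle W,\nabla F^\circ\rangle$. By Lemma 1, the blocks of $W_\perp$ and the matrix $\Theta$ satisfy exactly
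$$\dot W_{\perp,j}=-W_{\perp,j}(2M_j-\omega I),\qquad\dot\Theta=-\Theta(2M_1-\omega I)-\kappa^2Q. \tag{13}$$
Suppose $\|S\|\le R$ and $\delta\le1/10$. Since $\operatorname{tr}(\Theta P_j\Theta^\top)\le\delta^2\operatorname{tr}S$, Lemma 1(b) gives $\operatorname{tr}(P_jM_j)=u_j\partial_j\Phi+O(\delta^2)$. Together with Lemma 1(c) and Euler's identity for $\Phi$, this gives $\omega=O(\delta^2)$. Using (7), we obtain
$$\dot S=-2\kappa^2(\nabla\Phi\,S+S\,\nabla\Phi)-4\,\partial_1\Phi\,S+O\big((\kappa^2\delta^2+\|S\|)\|S\|\big), \tag{14}$$
$$\dot u_j=4\beta\big(1-\operatorname{tr}G/K\big)u_j(r_j-\rho)+O\big(\|S\|\|\nabla\Phi\|+\delta^2\big). \tag{15}$$

### B.2 Proof of Proposition 1

Here constants may depend on $D,d,\kappa,\varepsilon$.

**Empirical laws.** Fix two nodes, and condition on the labels, the graph and the retained edges. The inputs of the two nodes are then jointly Gaussian. By the law of large numbers, the following hold in probability:

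- Each node has $(1+o(1))\Delta$ neighbors. Of these, $(q+o(1))\Delta$ survive in a given view and $(q^2+o(1))\Delta$ survive in both.
- The average of $b_{y_j}$ over the original or retained neighbors of node $i$ tends to $\lambda b_{y_i}$.
- The two nodes are nonadjacent and have $o(\Delta)$ common neighbors.

Since $\mu\to0$, the conditional means and covariances converge to those of two independent samples from the model in Section 3.1. By exchangeability and a second-moment argument, the empirical laws of $(y_i,\phi_i^1,\phi_i^2)$ and of $(y_i,\phi_i^0)$ converge weakly in probability to that model. Also, $\mathbb E|\phi_i^k|^2$ is bounded.

**Loss and gradient.** For fixed $W$, the quantity $\mathcal L_{\rm con}-\log2N$ is within $O(1/N)$ of a bounded, weakly continuous functional of the empirical law. Its value at the limit law is $F(W)$. Hence $L_N(W)\to F(W)$ in $L^1$.

On $\{1/2\le\|W\|_F\le2\}$, the first two derivatives of $L_N$ are at most $C(1+\mathbb E_{\rm views}N^{-1}\sum_i|\phi_i^1|^2)$, which is bounded in probability. A finite net then gives uniform convergence of $L_N$. Difference quotients give uniform convergence of $\nabla L_N$ on the sphere. By Grönwall's inequality, $W_N\to W$ uniformly on bounded time intervals. Convergence of $L_N$ and $\Gamma_N$ along the flow follows.

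**Accuracy.** The decision regions of every linear probe are convex sets in the variable $\phi^0$. Weak convergence to an absolutely continuous law is uniform over measurable convex sets (Ranga Rao, 1962). Applying this in each class gives $\sup_W|\mathrm{Acc}_N(W)-\mathrm{Acc}(W)|\to0$.

By (13), each block of $W_\perp$ is multiplied on the right by an invertible matrix. If some block of $W_\perp(0)$ has rank $d$, as holds almost surely under (3), then $\Sigma(t)\succ0$ for all $t$. In general, the finitely many block multipliers depend smoothly on time, and we argue as follows. The time-$t$ flow map is a diffeomorphism of the sphere. Matrices of rank less than $d$ form a finite union of submanifolds of codimension at least $D-d+1\ge3$. Their backward orbits therefore form a null set, so $\Sigma(t)\succ0$ for all $t$ and almost every $W(0)$.

At such points the class-conditional laws of $h^0$ are continuous in total variation, so $\mathrm{Acc}$ is continuous. ∎

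### B.3 Proof of Theorem 1

A Gaussian $n\times d$ matrix with $d\ll n$ has all its singular values equal to $(1+o(1))\sqrt n$ with high probability. Let $n\in\{D,2D\}$ be the number of rows of $W$. We may therefore assume that:

- $u_j(0)=\nu_j+o(1)$;
- the singular values of each $W_{\perp,j}(0)$ are comparable to $d^{-1/2}$;
- $S(0)=(\kappa^2/n)(I+o(1))$.

The rest of the argument is deterministic, with $D$ large. Lemma 1(a) gives the claims at $t=0$.

**Step 1: the weights remain spread out.** Fix any constant $L$. While $t\le L\log\kappa$ and $\|S\|\le R$, equations (3), (6), (13) and a continuity argument give
$$\delta_\perp\le Ce^{Ct}d^{-1/2}\le\kappa^{-6},\qquad \delta^2\le\kappa^{-12}+\kappa^{-2}\|S\|. \tag{16}$$
The constants do not depend on $L$. In this range, (14) and (15) imply
$$\dot S=-2\kappa^2(\nabla\Phi\,S+S\,\nabla\Phi)+O(\|S\|),\qquad\dot u=O(1). \tag{17}$$

**Step 2: tracking the minimizer.** Let $X=S/s(\rho)-I$. We claim that there are constants $\eta_1\in(0,1/2)$ and $A_0\ge1$ with the following property. While
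$$t\le L\log\kappa,\qquad\rho\ge\rho_-,\qquad\kappa^2s(\rho)\ge A_0, \tag{18}$$
the condition $\|X\|_F\le\eta_1$ is preserved, and under it
$$\frac d{dt}\|X\|_F\le-c\kappa^2s(\rho)\|X\|_F+C. \tag{19}$$

To see this, write $s=s(\rho)$. We have $\|S\|\le2s$, and $\delta^2\le Cs$ by (16). Also $\sum_ju_j(r_j-\rho)^2\le1-\rho$. So (15) gives $|\dot\rho|\le Cs$, and (17) becomes
$$\dot X=-2\kappa^2\big(\nabla\Phi\,(I+X)+(I+X)\nabla\Phi\big)+O(1).$$
By (9), $\|\nabla\Phi\|\le Cs\|X\|_F$ and $\langle X,\nabla\Phi\rangle\ge cs\|X\|_F^2-Cs^2\|X\|_F^3$. This gives (19) when $\eta_1$ is small. Choose $A_0$ so that the right side of (19) is negative at $\|X\|_F=\eta_1$. The claim follows.

**Step 3: leaving the initialization.** Let $\sigma=\operatorname{tr}S/(K-1)$ and $\Upsilon=S/\sigma-I$. Let $t_e$ be the first time at which $\sigma$ equals
$$\sigma_e=\big(1-\eta_1/(2\sqrt K)\big)s(\rho_0).$$
The permutations of the simplex act irreducibly on $\mathbb R^{K-1}$ and leave $\Phi$ invariant. Hence $\nabla\Phi(\sigma I,\rho)=\gamma(\sigma,\rho)I$ for a scalar $\gamma$.

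The matrix $\sigma I$ corresponds to $G=\frac{\sigma}{1+\sigma}B$. The function $a\mapsto\Psi_{\rho_0}(aB)$ is convex, with quadratic growth about $a(\rho_0)$. Therefore $\gamma(\sigma,\rho_0)\le-c$ on $[0,\sigma_e]$.

While $t=O(\kappa^{-2}\log D)$, we have $\rho=\rho_0+o(1)$. If also $t\le t_e$ and $\|\Upsilon\|$ is below a small constant, (17) gives $\dot S=-4\kappa^2\gamma S+O(\kappa^2\sigma^2\|\Upsilon\|+\sigma)$. Consequently,
$$c\kappa^2\sigma\le\dot\sigma\le C\kappa^2\sigma,\qquad\|\dot\Upsilon\|\le C(\kappa^2\sigma\|\Upsilon\|+1). \tag{20}$$
The first inequality gives $\int\kappa^2\sigma\,dt\le C$. The second then gives $\|\Upsilon(t)\|\le C(\|\Upsilon(0)\|+t)=o(1)$, so the condition on $\Upsilon$ never fails.

Since $\sigma(0)\ge1/D$, we conclude that $t_e\le C_1\kappa^{-2}\log D$ for a constant $C_1$, and that $\|X(t_e)\|_F<\eta_1$. Set $C_0=C_1+1$.

**Step 4: bounded times.** Fix $T$. The weights $u_j^*\propto\nu_je^{\theta r_j}$ from (5) solve
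$$\dot u_j^*=4\beta(1-a(\bar\rho))\,u_j^*(r_j-\bar\rho).$$
On $[0,T]$ we have $\rho_0\le\bar\rho\le\bar\rho(T)<1$. As long as $u$ is close enough to $u^*$, (18) holds and $s(\rho)$ is bounded below. By (19), $\|X\|_F=o(1)$ for $t\ge t_\uparrow$. Then (15) is the equation for $u^*$ with an $o(1)$ error.

Since $u(t_\uparrow)=\nu+o(1)$, Grönwall's inequality shows that $u$ does stay close to $u^*$. Thus
$$u=u^*+o(1),\qquad S=s(\bar\rho)I+o(1)\qquad\text{uniformly on }[t_\uparrow,T]. \tag{21}$$
Lemma 1(a) now proves the theorem on this interval.

**Step 5: all later times.** The loss is nonincreasing, so for $t\ge T$ inequality (12) gives
$$\ell(r_{\max})+c\|\Gamma(t)-a(r_{\max})B\|^2\le F(t)\le\ell(\bar\rho(T))+o(1). \tag{22}$$
In (5), $\dot\theta\ge4\beta(1-a(\rho_0))>0$. Hence $\bar\rho(T)\to r_{\max}$ as $T\to\infty$. Letting $D\to\infty$ and then $T\to\infty$ completes the proof. ∎

### B.4 Proof of Theorem 2

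At time zero, $\|S\|/\lambda_{\min}(\Sigma)\le C\kappa^2d/D\to0$. Lemma 4 gives the first limit in (i).

Define
$$v=\sum_{j:\,r_j<1}u_j,\qquad\Lambda=4\beta(1-r_1),\qquad\chi=2\beta\min_{j:\,r_j<1}(1-r_j)\le\Lambda/2 .$$
Then $t_\downarrow=\Lambda^{-1}\log d$. The quantity $v$ is comparable to $1-\rho$. It satisfies $\|V\|_F^2\le v$ and $\operatorname{tr}S\le\kappa^2v$.

**Step 1: descent to the scale $\kappa^{-2}$.** By (21), we can make $v(T)$ smaller than any given constant by fixing $T$ large. While (18) holds and $v$ is small, (10), (15) and (16) give
$$\dot v=-4\beta(1-\operatorname{tr}G/K)(1-v)(1-\rho)+O(v^2)+o(v)\le-cv .$$
So $v$ remains small and $\rho\ge1-v\ge\rho_-$. Taking $L$ large, we reach a first time $t_1\le C\log\kappa$ at which $\kappa^2s(\rho)=A_0$.

On $[t_\uparrow,t_1]$ we have $\lambda_{\min}(S)\ge c\kappa^{-2}$ and $\delta_\perp\le\kappa^{-6}$. By Lemma 4, $\mathrm{Acc}\to1$ uniformly there. At $t_1$, both $v$ and all eigenvalues of $S$ are comparable to $\kappa^{-2}$.

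**Step 2: contraction.** Put $\zeta=\|S\|+v+\kappa^2\delta^2$. We claim that there is a constant $\eta_0>0$ such that the vector field $-\nabla F$ satisfies the following at every point with $\zeta\le\eta_0$:
$$2M_j-\omega I=2\beta(1-r_j)I+O(\zeta), \tag{23}$$
$$\dot S=-2\kappa^2(\nabla\Phi\,S+S\,\nabla\Phi)-\Lambda S+O(\zeta\|S\|), \tag{24}$$
$$\operatorname{tr}\dot S\le(-\Lambda+C\kappa^2v+C\zeta)\operatorname{tr}S,\qquad \dot v\le-\chi v. \tag{25}$$

Equation (23) follows from Lemma 1(b) and (7), and (24) follows from (14). Taking the trace of (24) and using (10) gives the first part of (25). For the second part,
$$\dot v=-2\sum_{j:\,r_j<1}\operatorname{tr}\big(P_j(2M_j-\omega I)\big)-2\langle\Theta,Q\rangle .$$
By Lemma 1(c), (10) and $\|S\|\le\kappa^2v$,
$$\langle\Theta,Q\rangle\ge-C(v+\delta^2)\|S\|\ge-C\zeta v .$$
Hence $\dot v\le-(2\chi-C\zeta)v$, which proves the claim. We take $\eta_0$ so small that $C\eta_0\le\chi$ in these estimates.

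**Step 3: the flow never leaves the contracting region.** We have $\zeta(t_1)=O(\kappa^{-2})$. While $\zeta\le\eta_0$, (25) first gives $\int_{t_1}^t\kappa^2v\le C$, and then
$$v(t)+\|S(t)\|\le C\kappa^{-2}e^{-\chi(t-t_1)}. \tag{26}$$
Let $t_2=t_1+10\chi^{-1}\log\kappa$. By (16) and (26), $\zeta=O(\kappa^{-2})$ on $[t_1,t_2]$. At $t_2$, Lemma 1(a) and (11) give $F+\beta\le C\kappa^{-12}$.

Consider the set
$$\mathcal R=\{W:\ \|W\|_F=1,\ \|S\|\le1,\ F+\beta\le\kappa^{-6}\}.$$
On $\mathcal R$, Lemma 3 gives $\delta^2\le C\kappa^{-3}$. Lemma 1(a) and (11) then give $\|S\|^2+v\le C\kappa^{-3}$. Thus $\zeta\le C/\kappa$ on $\mathcal R$, and in particular $\|S\|<1$.

It follows that a continuous path on the sphere which starts in $\mathcal R$ and keeps $F+\beta\le\kappa^{-6}$ stays in $\mathcal R$. So $\zeta\le C/\kappa$ and (26) hold for all $t\ge t_1$.

**Step 4: chance accuracy after $t_\downarrow$.** Choose a block $j$ with $r_j=1$. Then $j\ne1$, so $W_j=W_{\perp,j}$. By (13) and (23), for $t\ge t_1$,
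$$\lambda_{\min}(\Sigma)\ge\lambda_{\min}(P_j)\ge c\,d^{-1}e^{-Ct_1-Ct/\kappa}.$$
By (25), $\|S\|\le Ce^{-(\Lambda-C/\kappa)(t-t_1)}$. Since $t_1=o(\log d)$,
$$\|S\|/\lambda_{\min}(\Sigma)\le d^{1+o(1)}e^{-(\Lambda-C/\kappa)t}.$$
This tends to zero uniformly over $t\ge(1+\eta)t_\downarrow$. Lemma 4 gives the third limit in (i).

**Step 5: perfect accuracy before $t_\downarrow$.** By (13), (16) and (23), $\delta_\perp^2\le d^{-1+o(1)}$ on $[t_1,t_\downarrow]$. With (6), (10) and (26), this gives
$$\int_{t_1}^{t_\downarrow}\zeta\,dt\le C\kappa^{-2}+\kappa^2d^{-1+o(1)}t_\downarrow=o(1),\qquad\int_{t_1}^\infty\kappa^2\|\nabla\Phi\|\,dt\le C .$$
Let $\dot\Omega=2\kappa^2\Omega\,\nabla\Phi$ with $\Omega(t_1)=I$. By the second bound, $\Omega$ and $\Omega^{-1}$ are bounded.

Put $\tilde S=e^{\Lambda(t-t_1)}\Omega S\Omega^\top$. Equation (24) gives $\|d\tilde S/dt\|\le C\zeta\|\tilde S\|$. By the first bound, $\tilde S=S(t_1)+o(\kappa^{-2})$ on $[t_1,t_\downarrow]$. Therefore $\lambda_{\min}(S)\ge c\kappa^{-2}e^{-\Lambda t}$ on this interval.

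For $t_1\le t\le(1-\eta)t_\downarrow$ we get $\delta_\perp^2/\lambda_{\min}(S)\le d^{-\eta+o(1)}$. Lemma 4 and Step 1 give the second limit in (i).

**Step 6: the finite graph.** Fix $D$ and $W(0)$ as above, and put
$$e_N=\sup_{\|W\|_F=1}\big(|L_N-F|+\|\nabla L_N-\nabla F\|_F\big).$$
By Proposition 1 and its proof, $e_N\to0$ and $W_N(t_2)\to W(t_2)$ in probability. Since $L_N$ decreases along its own flow,
$$F(W_N(t))\le F(W_N(t_2))+2e_N\qquad\text{for all }t\ge t_2.$$
With probability tending to one, Step 3 therefore keeps $W_N(t)$ in $\mathcal R$ for all $t\ge t_2$. There (25) gives $\dot v\le-\chi v+2e_N$ along the finite-graph flow. Hence $\|V_N(t)\|_F^2\le e^{-\chi(t-t_2)}+2e_N/\chi$, which proves (ii). ∎

### B.5 Proof of Theorem 3

**(i)** By Theorem 1, the loss has fallen by $\mathcal I(\rho_0)+o(1)$ at $t_\uparrow$. So $t_\vartheta\le t_\uparrow$.

On $[0,t_\uparrow]$ we have $F=\Phi(S,\rho_0)+o(1)$, and $\Phi$ is Lipschitz. Hence $\sigma(t_\vartheta)\ge c\vartheta$. By (17), $\dot\sigma\le C\kappa^2\sigma$. Since $\sigma(0)\to0$, it follows that $\kappa^2t_\vartheta\to\infty$.

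The lower bound in (20) gives $t_e\le t_\vartheta+O(\kappa^{-2})$. Thus $\kappa^2(2t_\vartheta-t_e)\to\infty$, while $2t_\vartheta\to0$. By (19), $S(2t_\vartheta)=s(\rho_0)I+o(1)$. Lemma 1(a), Lemma 4 and (16) give both claims.

**(ii)** If $r_{\max}=1$, Theorem 2 shows that accuracy returns to chance.

Suppose $r_{\max}<1$, so that $a(r_{\max})>0$. On every interval $[t_\uparrow,T]$, accuracy tends to one by (16), (21) and Lemma 4.

For $t\ge T$, use the probe $w_k=p_k$. By (12) and (22), both nonnegative terms in (12) tend to zero, uniformly in $t\ge T$, as $D\to\infty$ and then $T\to\infty$. So, given $y=k$ and $l\ne k$, the margin $(p_k-p_l)\cdot z^1$ concentrates at $a(r_{\max})K/(K-1)>0$.

Equivalently, $(p_k-p_l)\cdot(\Theta^\top b_k+\xi)>0$ with probability tending to one. Since $\xi$ is symmetric, this forces $(p_k-p_l)\cdot\Theta^\top b_k>0$. On the original graph that term is multiplied by $r_1^{-1/2}\ge1$, and the law of the noise is unchanged. The probe's accuracy on $z^0$ therefore also tends to one.

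**(iii)** The derivative $d\bar\rho/d\theta$ is the variance of the $r_j$ under strictly positive weights. It vanishes exactly when all $r_j$ are equal. Since $\theta$ increases to infinity and $a$ is strictly decreasing, the claim follows. ∎
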